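# A Short Proof of Adaptive Minimax Regret over High-Dimensional $\ell_1$-Balls via Unit Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyaguchi and Yamanishi proved that, for smooth logarithmic losses, the Bayesian predictor with their spike-and-tails (ST) prior is within a factor of two of the minimax regret over every high-dimensional $\ell_1$-ball. We give a short, self-contained proof of both halves of this theorem. Each half rests on bounding an integral from below by its part over one interval of length one, and the only probabilistic estimate is Chebyshev's inequality. The proof also gives more. The factor of two becomes one, the bounds are non-asymptotic, and no upper restriction on the dimension is needed.

## 1 Introduction

In online learning (Cesa-Bianchi and Lugosi, 2006) and universal coding (Grünwald, 2007), a predictor is judged by its *regret*, the largest amount by which its loss can exceed that of the best member of a model. Let $f_X(\theta)$ be the loss of a parameter $\theta\in\mathbb R^d$ on an outcome $X\in\mathcal X$. The loss is *logarithmic* if $e^{-f_X(\theta)}$ is a sub-probability density in $X$ for each $\theta$. For a sequence $X^n=(X_1,\dots,X_n)$, write $p_\theta(X^n)=\prod_{t}e^{-f_{X_t}(\theta)}$.

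An online predictor announces a sub-probability density for each outcome given the earlier ones. The product of these is a sub-probability density $q$ on $\mathcal X^n$, and the cumulative loss is $-\ln q(X^n)$. The regret over the ball $\mathcal H_B=\{\theta:\|\theta\|_1\le B\}$ is therefore
$$
\mathrm{REG}_n(q\mid\mathcal H_B)=\sup_{X^n\in\mathcal X^n}\ \sup_{\theta\in\mathcal H_B}\ \ln\frac{p_\theta(X^n)}{q(X^n)}. \tag{1}
$$

The main theorem of Miyaguchi and Yamanishi (2019, Section 4.2) concerns $L$-upper smooth logarithmic losses in the regime $\omega(1)=\ln(d/\sqrt n)=o(n)$. It says that the ST predictor, which does not know $B$, has regret at most
$$
B\sqrt{2Ln\ln\frac{d}{\sqrt{Ln}}}\;(1+o(1))
$$
for every $B>0$. It also says that no predictor can improve this guarantee by more than a factor of two, even one that knows $B$. They obtain the upper bound from a theory of *envelope complexity*. Their lower bound, the longer part, adapts the least favorable priors of Donoho and Johnstone (1994).

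This leaves two questions. **(Q1)** *Can the theorem be proved directly from definition (1)?* **(Q2)** *Does the factor of two come from the predictor or from the proof?* We answer them as follows.

- We prove the upper bound from one scalar inequality, and the lower bound by counting the large coordinates of a Gaussian vector.
- The two bounds have the same leading constant, so the ST predictor is asymptotically minimax.

Section 2 recalls the prior. Section 3 proves two lemmas, from which Section 4 deduces the theorem. Section 5 compares the argument with earlier work, and Section 6 concludes. The appendix supports a side remark and is not used in the proof.

## 2 Bayesian Prediction with the Spike-and-Tails Prior

The Bayesian predictor with prior $\pi$ uses the posterior mixture at each step. Its conditional densities telescope to
$$
q_\pi(X^n)=\int p_\theta(X^n)\,\pi(\mathrm d\theta).
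$$

Throughout, put
$$
s=\sqrt{Ln},\qquad \tau=\sqrt{2\ln(d/s)},\qquad\text{so that}\qquad d\,e^{-\tau^2/2}=s. \tag{2}
$$
We assume $s\ge1$ and $\tau\ge4$. For fixed $L$, both hold eventually as $n\to\infty$ and $d/\sqrt n\to\infty$.

Define a measure on $\mathbb R$ by
$$
\rho(\mathrm dx)=\delta_0(\mathrm dx)+\kappa\,e^{\tau^2/2-\tau|x|}\,\mathbf 1\{|x|\ge\tau\}\,\mathrm dx,
\qquad e^{-\tau}\le\kappa\le1. \tag{3}
$$
The *ST prior* is the law of $\theta=x/s$, where the coordinates of $x$ are independent with law $\rho/\rho(\mathbb R)$. We call its predictor $q^{\rm ST}$. By (2), the logarithm of the normalizing constant satisfies
$$
d\ln\rho(\mathbb R)=d\ln\Big(1+\frac{2\kappa}{\tau}e^{-\tau^2/2}\Big)\le\frac{2s}{\tau}. \tag{4}
$$

This is the prior $\pi^{\rm ST}_{\lambda,Ln}$ of Miyaguchi and Yamanishi, with their penalty weight $\lambda=s\tau$. Their displayed definition corresponds to $\kappa=1/(e\tau^2)$, while their proof works with $\kappa=1/(e\tau)$. The range in (3) contains both values, since $e^\tau\ge e\tau^2$ for $\tau\ge4$.

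## 3 Two Lemmas from Unit Intervals

Moving the threshold $\tau$ by a constant does not affect the leading term $Bs\tau$, but it gains a factor exponential in $\tau$. This leaves room for very crude estimates. We use $\tau+2$ for the upper bound and $\tau-2$ for the lower bound.

**Lemma 1 (Spike or tail).** *For all $u,a\in\mathbb R$,*
$$
\int e^{ux-x^2/2}\,\rho(\mathrm dx)\ \ge\ e^{ua-a^2/2-(\tau+2)|a|}.
$$

*Proof.* Let $v=\max\{|u|-\tau-2,\,0\}$. The exponent on the right is at most $v|a|-a^2/2\le v^2/2$, so it suffices to show that the integral is at least $e^{v^2/2}$. If $v=0$, the spike alone gives this.

Otherwise, by symmetry, assume $u=v+\tau+2$. Keep only the unit interval of points $x=v+y$ with $\tau\le y\le\tau+1$. There the integrand, including the density of $\rho$, has logarithm
$$
\ln\kappa+\frac{\tau^2}{2}+(v+2)x-\frac{x^2}{2}
=\frac{v^2}{2}+2x+\ln\kappa-\frac{y^2-\tau^2}{2}.
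$$
This is at least $v^2/2$, because $2x\ge2y$, $\ \ln\kappa\ge-\tau\ge-y$, and $(y-\tau)(y+\tau)/2\le y$. ∎

**Lemma 2 (Many large coordinates).** *Let $Z\sim\mathcal N(0,I_d)$ and $N=\#\{j:Z_j\ge\tau-2\}$. Then $N\ge se^\tau/10$ with probability at least $1/2$.*

*Proof.* The variable $N$ is binomial. Integrating the normal density over $[\tau-2,\tau-1]$ only, and using (2), we see that its mean $\mu$ satisfies
$$
\mu\ \ge\ \frac{d\,e^{-(\tau-1)^2/2}}{\sqrt{2\pi}}=\frac{se^\tau}{\sqrt{2\pi e}}\ \ge\ \frac{se^\tau}{5}\ \ge\ 8.
$$
Its variance is at most $\mu$, so Chebyshev's inequality gives $\Pr(N<\mu/2)\le4/\mu\le1/2$. ∎

## 4 Matching Regret Bounds for the ST Prior

**Setup.** A function $f:\mathbb R^d\to\mathbb R$ is *$L$-upper smooth* if each $\theta_0$ admits a vector $g$ with
$$
f(\theta)\le f(\theta_0)+g^\top(\theta-\theta_0)+\frac L2\|\theta-\theta_0\|_2^2\qquad\text{for all }\theta .
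$$
Optimality refers to the worst case over $L$-upper smooth logarithmic losses. As in Miyaguchi and Yamanishi (2019, Appendix B), the hard instance is the *normal location model*,
$$
f_X(\theta)=\frac L2\|X-\theta\|_2^2+\frac d2\ln\frac{2\pi}{L},\qquad X\in\mathbb R^d,
$$
which is $L$-upper smooth and logarithmic with respect to Lebesgue measure.

**Theorem 3 (Adaptive minimaxity with the exact constant).** *Let $s\ge1$ and $\tau\ge4$ be as in (2). The following hold for every $B>0$.*

*(a) For all $L$-upper smooth logarithmic losses,*
$$
\mathrm{REG}_n(q^{\rm ST}\mid\mathcal H_B)\le Bs(\tau+2)+\frac{2s}{\tau}.
$$

*(b) In the normal location model, every predictor $q$, possibly non-Bayesian and depending on $B$, satisfies*
$$
\mathrm{REG}_n(q\mid\mathcal H_B)\ge Bs\big(\tau-2-5Be^{-\tau}\big)-\ln2 .
$$

*In particular, if $L$ and $B$ are fixed and $d/\sqrt n\to\infty$, both right-hand sides equal*
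$$
B\sqrt{2Ln\ln\frac{d}{\sqrt{Ln}}}\;(1+o(1)).
$$

*Proof.* (a) Fix $X^n$ and $\theta\in\mathcal H_B$, and put $a=s\theta$. The function $F(x)=\sum_tf_{X_t}(x/s)$ is $1$-upper smooth. Let $g$ be its vector at $a$, and put $u=a-g$. Expanding the square in the definition gives
$$
F(a)-F(x)\ \ge\ \sum_{j=1}^d\Big[\Big(u_jx_j-\frac{x_j^2}{2}\Big)-\Big(u_ja_j-\frac{a_j^2}{2}\Big)\Big].
$$
Exponentiate, integrate against $\rho^{\otimes d}$, and apply Lemma 1 to each factor:
$$
\rho(\mathbb R)^d\,\frac{q^{\rm ST}(X^n)}{p_\theta(X^n)}
=\int e^{F(a)-F(x)}\,\rho^{\otimes d}(\mathrm dx)\ \ge\ e^{-(\tau+2)\|a\|_1}.
$$
Since $\|a\|_1\le Bs$, taking logarithms and using (4) proves (a).

(b) Let $Z=\sqrt{L/n}\,\sum_tX_t$, which is $\mathcal N(0,I_d)$ under $p_0$. For every $a\in\mathbb R^d$,
$$
\ln\frac{p_{a/s}(X^n)}{p_0(X^n)}=a^\top Z-\frac12\|a\|_2^2 .
$$
Let $A$ be the event in Lemma 2. Given $X^n\in A$, divide the budget equally among the large coordinates:
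$$
a_j=\frac{Bs}{N}\,\mathbf 1\{Z_j\ge\tau-2\}.
$$
Then $a/s\in\mathcal H_B$, and
$$
a^\top Z-\frac12\|a\|_2^2\ \ge\ Bs(\tau-2)-\frac{B^2s^2}{2N}\ \ge\ Bs\big(\tau-2-5Be^{-\tau}\big)=:K .
$$
If $q$ has finite regret $r$, then (1) gives $q\ge e^{K-r}p_0$ at every point of $A$. Integrating over $A$ yields $1\ge e^{K-r}/2$, which is (b).

Finally, $d/\sqrt n\to\infty$ means $\tau\to\infty$, and then both bounds are $Bs\tau(1+o(1))$. ∎

Since $q^{\rm ST}$ does not depend on $B$, Theorem 3 contains the theorem of Miyaguchi and Yamanishi, for the same predictor and the same losses. It replaces their factor of two by one and does not use their hypothesis $\ln(d/\sqrt n)=o(n)$.

## 5 Implications and Discussions

### 5.1 Gap between Risk and Regret

The original lower bound passes through the *risk* $\mathbb E_\theta\ln(p_\theta/q)$, in which $\theta$ is fixed before the data are drawn. No argument of this kind can remove the factor of two: Appendix A gives a predictor whose risk in the normal location model is at most $\frac12Bs\tau(1+o(1))$ throughout $\mathcal H_B$. The proof of Theorem 3(b) instead draws pure noise and chooses $\theta$ afterwards, as (1) permits.

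### 5.2 Comparison to the Proof via Envelope Complexity

For the lower bound, Miyaguchi and Yamanishi (2019) reduce regret to Bayes risk and invoke the minimax theorem. They then show that the Bayes risk of a three-point prior is asymptotic to its entropy. The product of such priors is not supported on the ball, so they condition it on the ball and prove that conditioning preserves the risk asymptotically. All of these steps disappear here. Our comparator lies in the ball by construction, and no mixture density has to be estimated.

For the upper bound, they prove a set representation of the Bayesian minimax regret, followed by lemmas on monotonicity, smoothness and separability. They then treat one dimension by differentiating the sum of the spike term and a Gaussian tail integral, and tuning the tail weight to make the derivative nonnegative.

We take from them the prior, the reduction to one-dimensional quadratics, and the split at a soft threshold. The reduction becomes one display because we expand at an arbitrary comparator and never minimize the penalized loss. The shift to $\tau+2$ lets either the spike or one unit interval of the tail suffice alone. No derivative or tuning is then needed, which is why the whole range of $\kappa$ in (3) works.

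### 5.3 Comparison to Gaussian Widths and the Wills Functional

The last step of Theorem 3(b) is the normalization argument of Shtarkov (1987), restricted to an event. Mourtada (2025) identifies the minimax regret of a Gaussian model over a convex body with the logarithm of its Wills functional, whose connection with Gaussian suprema goes back to Vitale (1996). Mourtada also characterizes the regret by local Gaussian widths and covering numbers, with the $\ell_1$-ball among his examples. That characterization holds up to universal constants, so it does not by itself give a factor of two.

A vector that is flat on the large Gaussian coordinates is a standard test vector for the local width of the $\ell_1$-ball; for such width estimates see Gordon et al. (2007) and Bellec (2019). Our lower bound is an elementary use of these known ideas that keeps track of the leading constant. We are not aware of an earlier statement that the ST predictor attains the exact constant.

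Pathak and Zhivotovskiy (2026, Section 6.1) use nearly the same prior, with $\kappa=1/\tau^2$ in our notation, in a variational bound on the Gaussian width of the $\ell_1$-ball. They recover its sharp leading term $\sqrt{2\ln d}$. Their argument computes a one-dimensional integral exactly, whereas Lemma 1 needs only a pointwise bound.

### 5.4 Comparison to Other Mixtures and Codes

Bounding a Bayesian mixture through a quadratic majorant at the comparator is a familiar technique; see Kakade and Ng (2004) for Gaussian priors. For $\ell_1$-penalties, Barron et al. (2008) and Chatterjee and Barron (2014) obtain codelength bounds by randomized discretization. Those bounds concern two-stage codes and do not apply to the ST predictor.

## 6 Conclusion

The adaptive minimaxity of the ST prior follows from two estimates over unit intervals. They show that the minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls is asymptotic to $B\sqrt{2Ln\ln(d/\sqrt{Ln})}$, and that the ST predictor attains it without knowing $B$.

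**Limitation and future work.** The shift of the threshold costs the lower-order term $2Bs$. For the weight $\kappa=1/(e\tau)$, the finer computation of Miyaguchi and Yamanishi avoids this term. That precision matters for their separate results on penalized (luckiness) regret, which we do not reprove. We have also not determined the second-order term of the minimax regret.

## Appendix A. Upper Bound on the Minimax Risk

**Proposition 4 (Risk is at most half the regret, asymptotically).** *Let $s\ge1$ and $\tau\ge4$. In the normal location model, there is a predictor $q$ such that, for all $B>0$ and $\theta\in\mathcal H_B$,*
$$
\mathbb E_\theta\ln\frac{p_\theta}{q}\le Bs\Big(\frac\tau2+1\Big)+\frac{4s}{\tau}.
$$

*Proof.* Construct $q$ as in Section 2, replacing $\rho$ by
$$
\rho'(\mathrm dx)=\delta_0(\mathrm dx)+e^{-\tau|x|/2}\,\mathbf 1\{|x|\ge\tau\}\,\mathrm dx .
$$
By (2), $d\ln\rho'(\mathbb R)\le4s/\tau$. Put $a=s\theta$ and $\xi=Z-a$, with $Z$ as in Theorem 3(b). Then $\xi$ has mean zero under $p_\theta$, and
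$$
\ln\frac{p_\theta}{q}=d\ln\rho'(\mathbb R)+\sum_{j=1}^d T_j,\qquad
T_j=-\ln\int e^{\xi_j(x-a_j)-(x-a_j)^2/2}\,\rho'(\mathrm dx).
$$
If $|a_j|\le\tau$, keeping only the spike gives $\mathbb E_\theta T_j\le a_j^2/2\le\tau|a_j|/2$. If $a_j>\tau$, keeping only $[a_j,a_j+1]$ and applying Jensen's inequality gives
$$
\mathbb E_\theta T_j\le\frac16+\frac\tau2\Big(a_j+\frac12\Big)\le\Big(\frac\tau2+1\Big)a_j .
$$
The case $a_j<-\tau$ is symmetric. Summing over $j$ and using $\|a\|_1\le Bs$ proves the claim. ∎
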